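# Under Large Cardinals, Topological Games Characterize Stegall Compacta, the Namioka Property and Generic Variational Principles on Products

Claude

*Autonomous unpublished manuscript*

**Abstract** Winning strategies in topological games are standard sufficient conditions for generic well-posedness, generic differentiability and generic continuity. Assuming a proper class of Woodin cardinals, or one supercompact cardinal, we prove converses. A compact space is in Stegall's class if and only if it is fragmentable. A compact space $T$ has the Namioka property if and only if $C_p(T)$ is $\sigma$-fragmented by the norm. A Banach space has a weak\* fragmentable dual ball if and only if its product with every Hilbert space is weak Asplund. These three statements are known to fail in some models of ZFC, so they are independent of ZFC if the large cardinals are consistent. Under the same assumption, three games of Michael, Kenderov and Moors characterize the corresponding generic variational principles, provided that the principles are required in all products of the space with complete metric spaces.

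**Key words:** Baire category • Variational principle • Well-posed problem • Topological game • Fragmentability • Stationary tower

**Mathematics Subject Classifications (2020):** Primary: 49K27, 46B26; Secondary: 49K40, 54E52, 03E55

## 1 Introduction

Let $X$ be a completely regular space and $C(X)$ the Banach space of bounded continuous real functions on $X$ with the sup-norm. Call $f:X\to\mathbb R\cup\{+\infty\}$ *admissible* if it is lower semicontinuous, bounded from below and finite somewhere. Such a function is *well posed* if each of its minimizing nets has a cluster point. Put

$$\begin{aligned}
E(f)&=\{g\in C(X): f+g \text{ has a minimizer}\},\\
W(f)&=\{g\in C(X): f+g \text{ is well posed}\},\\
\mathrm{Un}(f)&=\{g\in C(X): f+g \text{ has at most one minimizer}\}.
\end{aligned}$$

Three games are used to show that these sets are residual. In each of them players $\Sigma$ and $\Omega$ alternately choose nonempty subsets $A_1\supset B_1\supset A_2\supset\cdots$ of $X$. The move $B_n$ of $\Omega$ must be relatively open in the move $A_n$ of $\Sigma$. Put $C_n=\overline{A_n}$ and $C_\infty=\bigcap_n C_n$. We say that $(C_n)$ *converges* if $C_\infty$ is nonempty and compact and every open set containing it contains some $C_n$. The player $\Omega$ wins

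- in Michael's game $G(X)$, if $C_\infty\ne\emptyset$;
- in the determination game $DG(X)$, if $C_\infty=\emptyset$ or $(C_n)$ converges;
- in the fragmenting game $FG(X)$, if $C_\infty$ has at most one point.

A game is *$\Omega$-favorable* if $\Omega$ has a winning strategy. Kenderov and Revalski proved that $E(f)$ is residual when $G(X)$ is $\Omega$-favorable [9], and that residuality passes from $E(f)$ to $W(f)$ when $DG(X)$ is $\Omega$-favorable [10]. By a theorem of Kenderov and Moors (see [7] and [10, Theorem 20.6]), $FG(X)$ is $\Omega$-favorable exactly when $X$ is *fragmentable*. This means that, for some metric on the set $X$, every nonempty subset of $X$ has nonempty relatively open subsets of arbitrarily small diameter.

The same pattern occurs in Banach space theory. Fragmentability gives generic single-valuedness of minimal usco mappings (Stegall's class) and generic Gâteaux differentiability of convex functions (weak Asplund spaces). Its variant, $\sigma$-fragmentability, gives generic joint continuity (the Namioka property). The definitions are recalled in Sect. 5.

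Our aim is to go in the opposite direction and recover the strategy from the generic property. This cannot be done in ZFC. Under additional axioms, Namioka and Pol [13], Kalenda [4], and Kenderov, Moors and Sciffer [8] constructed spaces which have the generic properties without being ($\sigma$-)fragmentable. We show that no such examples exist under the hypothesis

**(LC)** *There is a proper class of Woodin cardinals, or there is a supercompact cardinal.*

More precisely, under (LC) we prove the following.

1. The games $G(X)$, $DG(X)$, $FG(X)$ are $\Omega$-favorable exactly when, respectively, $E(f)$ is residual, $E(f)\setminus W(f)$ is of the first category, $\mathrm{Un}(f)$ is residual, for all complete metric spaces $M$ and all admissible $f$ on $X\times M$ (Theorem 7).
2. Stegall compacta are fragmentable. A Banach space has a weak\* fragmentable dual ball exactly when all its products with Hilbert spaces are weak Asplund (Theorem 9).
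3. Generic continuity with respect to a lower semicontinuous metric, for continuous maps defined on Baire spaces, is equivalent to $\sigma$-fragmentability. This characterizes the Namioka property (Theorem 10).

All three follow from Theorem 6, which treats every game of the above type at once. Example 8 shows in ZFC that the factor $M$ cannot be dropped from the characterization of $G(X)$.

Two earlier works are closest to this one. Kenderov, Kortezov and Moors [6] characterized the *absence of a winning strategy for $\Sigma$* in games of this kind by the existence of continuity points of quasi-continuous mappings on complete metric spaces. Since the games need not be determined, this does not produce a strategy for $\Omega$.

Todorčević [17], answering a question of Haydon, considered regular spaces $X$ with a point-countable base. Assuming a strongly compact cardinal, he showed that either $X$ is left-separated or some Baire space admits a continuous nowhere constant map into $X$ (we follow the account in [15]). This rules out the special sets of reals on which the examples above are built. The idea of obtaining Baire spaces from Woodin's stationary tower is taken from his work. There the point-countable base makes the pressing down lemma applicable. General compacta and weak topologies have no such base. In its place we use plays which are lost by $\Omega$ and are generic over a countable set.

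## 2 Preliminary Results and Notions

Topological spaces are nonempty and Hausdorff, and Banach spaces are real. Two decreasing sequences of sets are *interlaced* if each term of either one contains a term of the other. For a function $h$ with finite infimum, put
$$L_n(h)=\{y:h(y)<\inf h+1/n\}.$$
An admissible $h$ is well posed if and only if its set of minimizers is nonempty and compact and every open set containing it contains some $L_n(h)$ (see [10]).

For $V\subset C(Y)$, let $\mathrm{Sol}_f(V)$ be the set of all minimizers of the functions $f+g$ with $g\in V$.

**Proposition 1 ([10], Propositions 20.1 and 20.2).** *Let $f$ be admissible on a completely regular space $Y$.*

*(a) If $f(y)<\inf f+\varepsilon$, then $y$ minimizes $f+g$ for some $g\in C(Y)$ with $\|g\|_\infty\le\varepsilon$. In particular, $E(f)$ is dense.*

*(b) If $U\subset C(Y)$ and $O\subset Y$ are open and $\mathrm{Sol}_f(U)$ meets $O$, then $\mathrm{Sol}_f(V)\subset O$ for some nonempty open $V\subset U$.*

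**Lemma 2.** *Let $X$ be completely regular, $M$ a complete metric space and $h$ admissible on $X\times M$. Suppose that $\operatorname{diam}\mathrm{pr}_M L_n(h)\to0$, and put $C_n=\overline{\mathrm{pr}_X L_n(h)}$. Then the set of minimizers of $h$ is $C_\infty\times\{z\}$ for some $z\in M$, and $h$ is well posed if and only if $(C_n)$ converges.*

*Proof.* Let $z$ be the point to which the sets $\mathrm{pr}_M L_n(h)$ shrink. By lower semicontinuity the set of minimizers is $\bigcap_n\overline{L_n(h)}$, which lies in $C_\infty\times\{z\}$. Conversely, let $O\times D$ be a neighborhood of a point of $C_\infty\times\{z\}$. For large $n$ we have $\mathrm{pr}_M L_n(h)\subset D$, and $O$ meets $\mathrm{pr}_X L_n(h)$. So $O\times D$ meets every $L_n(h)$. This proves the first assertion.

Suppose that $C_\infty$ is nonempty and compact. Then the products $O\times D$, with $O$ a closed neighborhood of $C_\infty$ and $D$ a neighborhood of $z$, form a neighborhood base of $C_\infty\times\{z\}$. Such a product contains some $L_n(h)$ exactly when $O$ contains some $C_n$. ∎

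In the *Banach–Mazur game* for a subset $R$ of a topological space, players $\beta$ (who starts) and $\alpha$ choose a decreasing sequence of nonempty open sets, and $\alpha$ wins if its intersection lies in $R$. The set $R$ is residual if and only if $\alpha$ has a winning strategy [14].

For an infinite discrete set $\Gamma$, we give $\Gamma^{\mathbb N}$ its usual complete metric. For a finite sequence $s\in\Gamma^{<\mathbb N}$, let $[s]$ be the set of its infinite extensions. We write $s\gamma$ for $s$ followed by $\gamma$, and $z|n$ for the first $n$ terms of $z$. In a Banach–Mazur game on $\Gamma^{\mathbb N}$ we may assume that all moves have the form $[s]$.

Fix an element $0\in\Gamma$. A *scheme* in $X$ is a family $(F_s)_{s\in\Gamma^{<\mathbb N}}$ of nonempty closed sets such that

- (S1) $F_{s\gamma}\subset F_s=F_{s0}$ for all $s$ and $\gamma$;
- (S2) every open set which meets $F_s$ contains some $F_{s\gamma}$.

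Its *graph* is $P=\{(x,z)\in X\times\Gamma^{\mathbb N}:x\in\bigcap_nF_{z|n}\}$. We put $P_s=P\cap(X\times[s])$.

**Lemma 3.** *The graph $P$ is closed, and $\mathrm{pr}_XP_s=F_s$. Every nonempty open subset of $P_t$ contains $P_s$ for some $s\supset t$.*

*Proof.* For each $n$ the sets $F_s\times[s]$ with $s$ of length $n$ form a discrete family, and $P$ is the intersection of the unions of these families. By (S1), $P_s$ contains $F_s\times\{s00\ldots\}$. Finally, if $O$ is open, $r\supset t$ and $O\times[r]$ meets $P$, then $O$ meets $F_r$. By (S2), $P_{r\gamma}\subset O\times[r]$ for some $\gamma$. ∎

The next lemma carries residual sets from a space of perturbations to $\Gamma^{\mathbb N}$.

**Lemma 4.** *Let $P$ be the graph of a scheme, $\Pi$ a Banach space, and $u\mapsto J_u$ a continuous map from $\Pi$ to $\ell_\infty(P)$. Consider the open sets*
$$O(t,\varepsilon)=\Big\{u\in\Pi:\ \sup_{P_t}J_u<\inf_{P\setminus P_t}J_u\ \text{ and }\ \sup_{P_t}J_u<\inf_PJ_u+\varepsilon\Big\}.$$
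*Suppose that all the sets $O(t,1)$ are nonempty and that*

$(*)$ *for every nonempty open $V\subset\Pi$ and $\varepsilon>0$ there is $s$ such that $V\cap O(t,\varepsilon)\neq\emptyset$ for all $t\supset s$.*

*Let $R\subset\Pi$ be residual. Then for all $z$ in a residual subset of $\Gamma^{\mathbb N}$ there is $u\in R$ such that $(L_n(J_u))_n$ and $(P_{z|n})_n$ are interlaced.*

*Proof.* Let $R\supset\bigcap_nR_n$ with $R_n$ open and dense, and put $V_0=\Pi$. We describe a strategy for $\alpha$ in $\Gamma^{\mathbb N}$.

Suppose that $\beta$ has played $[t_n]$ and that $V_{n-1}\cap O(t_n,1/n)\ne\emptyset$, as is the case for $n=1$. Choose a nonempty open $V_n$ of diameter less than $1/n$ with
$$\overline{V_n}\subset V_{n-1}\cap O(t_n,1/n)\cap R_n.$$
Let $s_n$ be given by $(*)$ for $V_n$ and $1/(n+1)$. Sets $O(s,\cdot)$ and $O(t,\cdot)$ with incomparable $s,t$ are disjoint, so $s_n$ is comparable with $t_n$. After lengthening it, we may assume that $s_n$ properly extends $t_n$. The player $\alpha$ plays $[s_n]$, and the induction continues after any answer.

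Let $z=\bigcup_nt_n$ and let $u$ be the point of $\bigcap_nV_n$. Then $u\in R$, and $u\in O(t_n,1/n)$ for every $n$. Hence $L_m(J_u)\subset P_{t_n}\subset L_n(J_u)$ for all sufficiently large $m$. ∎

We turn to the set theory that will be needed (see [3, 11]). A family of countable subsets of a set $\Lambda$ is a *club* if it is cofinal under inclusion and closed under unions of increasing sequences. A family is *stationary* if it meets every club. We use three standard facts.

- The nonstationary families form a $\sigma$-ideal.
- If $\Lambda\subset\Lambda'$, the preimage of a nonstationary family under the map $N\mapsto N\cap\Lambda$ is nonstationary.
- (*Pressing down*) A function which selects an element from each member of a stationary family is constant on a stationary subfamily.

For an inaccessible cardinal $\delta$, the *countable stationary tower* $\mathbb Q_{<\delta}$ consists of the pairs $a=(\Lambda_a,S_a)$ of rank less than $\delta$ in which $S_a$ is a stationary family of countable subsets of $\Lambda_a\ne\emptyset$. We write $b\le a$ if $\Lambda_b\supset\Lambda_a$ and $N\cap\Lambda_a\in S_a$ for all $N\in S_b$.

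In the *tower game*, players Empty (who starts) and Nonempty alternately choose $a_1\ge a_2\ge\cdots$ in $\mathbb Q_{<\delta}$. Nonempty wins if there is a *thread*, that is, a sequence $N_n\in S_{a_n}$ with $N_k=N_n\cap\Lambda_{a_k}$ for $k\le n$.

**Proposition 5 (Woodin; in this form [15], Theorem 21 of the arXiv version).** *If $\delta$ is a Woodin cardinal, then Empty has no winning strategy in the tower game.*

## 3 Winning Strategies and Residual Sets of Branches

A *winning rule* on $X$ is a set $\mathcal W$ of decreasing sequences of nonempty closed subsets of $X$ such that, of two interlaced sequences of this kind, both or neither belong to $\mathcal W$. The game $G(X,\mathcal W)$ has the moves described in the Introduction, and $\Omega$ wins if $(\overline{A_n})_n\in\mathcal W$. The games $G(X)$, $DG(X)$ and $FG(X)$ are of this form. Our main result puts no further condition on $\mathcal W$.

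**Theorem 6.** *Assume (LC). For a regular space $X$ and a winning rule $\mathcal W$ on $X$ the following are equivalent:*

*(a) $G(X,\mathcal W)$ is $\Omega$-favorable.*

*(b) For every scheme $(F_s)$ in $X$, the set $\{z\in\Gamma^{\mathbb N}:(F_{z|n})_n\in\mathcal W\}$ is residual.*

*The implication (a)$\Rightarrow$(b) holds in ZFC.*

*Proof.* Assume (a). When $\beta$ plays $[t_n]$, regard $A_n=F_{t_n}$ as a move of $\Sigma$, and let $B_n$ be the answer given by the winning strategy. By (S2), $\alpha$ can play $[t_n\gamma]$ with $F_{t_n\gamma}\subset B_n$. For the resulting $z$ the sequence $(F_{z|n})$ is interlaced with $(A_n)$. This proves (b).

Now suppose that $\Omega$ has no winning strategy. We construct a scheme for which (b) fails. We may assume that the underlying set of $X$ is a cardinal. In Steps 2 and 3 we suppose that there is a Woodin cardinal $\delta>|X|$. Step 4 treats the other alternative in (LC).

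*Step 1: A stationary family of lost plays.* Let $\Lambda$ consist of all subsets of $X$ and all families of open subsets of $X$. For a countable $N\subset\Lambda$, call a play *$N$-generic* if

- (G1) $A_n\in N$ for every $n$;
- (G2) for every family $\mathcal U\in N$ of open sets there is $n$ such that either $A_n\cap\bigcup\mathcal U=\emptyset$, or $A_n\subset U$ for some $U\in\mathcal U\cap N$.

Let $S$ be the family of those $N$ for which some $N$-generic play is lost by $\Omega$. We claim that $S$ is stationary.

Given a club $\mathcal C$, consider the following strategy for $\Omega$. Start with $N_0=\{\{X\}\}$ and $U_0=X$. After the move $A_n$, choose $N_n\in\mathcal C$ containing $N_{n-1}\cup\{A_n,U_{n-1}\}$, and select a family $\mathcal U_n\in N_n$ of open sets. By the usual diagonal enumeration we arrange that every family of open sets in $\bigcup_kN_k$ is selected at some step. Let $U_n$ be a member of $\mathcal U_n$ which meets $A_n$, or $U_n=X$ if there is none. Play $B_n=A_n\cap U_n$.

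Every play following this strategy is $N$-generic for $N=\bigcup_nN_n\in\mathcal C$. The strategy is not winning, so $\mathcal C$ meets $S$. This proves the claim.

For each $N\in S$ fix an $N$-generic play lost by $\Omega$, and denote the moves of $\Sigma$ in it by $A_n^N$.

*Step 2: The scheme.* Put $a_*=(\Lambda,S)\in\mathbb Q_{<\delta}$. For $a\le a_*$ and $N\in S_a$, write $A^N_n$ for $A_n^{N\cap\Lambda}$. Say that $N$ *enters* a set $D\subset X$ if $A_n^N\subset D$ for some $n$. Define
$$\mathcal U_a=\big\{U\text{ open}:\{N\in S_a:N\text{ enters }U\}\text{ is nonstationary}\big\},\qquad F(a)=X\setminus\bigcup\mathcal U_a.$$
These closed sets have four properties.

(i) *The members of $S_a$ which do not enter $F(a)$ form a nonstationary family. In particular, $F(a)\neq\emptyset$.*

Otherwise stationarily many of them have $\mathcal U_a$ as an element, since that is a club condition. By (G2), each such $N$ enters some $U\in\mathcal U_a\cap N$. By pressing down, stationarily many of them enter the same $U\in\mathcal U_a$. This contradicts the definition of $\mathcal U_a$.

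(ii) *If $b\le a$, then $F(b)\subset F(a)$.*

Indeed, $\mathcal U_a\subset\mathcal U_b$, because preimages of nonstationary families are nonstationary.

(iii) *If every $N\in S_a$ enters $D$, then $F(a)\subset\overline D$.*

The sets $A_n^N$ are nonempty and decrease, so no $N\in S_a$ enters $X\setminus\overline D$. Thus $X\setminus\overline D\in\mathcal U_a$.

(iv) *If an open set $U$ meets $F(a)$, then $F(b)\subset U$ for some $b\le a$.*

Take an open $U'$ which meets $F(a)$ and satisfies $\overline{U'}\subset U$. Then $U'\notin\mathcal U_a$, so $b=(\Lambda_a,\{N\in S_a:N\text{ enters }U'\})$ belongs to the tower. Apply (iii) to $b$.

Let $\Gamma=\mathbb Q_{<\delta}\cup\{0\}$ and $a_\emptyset=a_*$. Put $a_{s\gamma}=\gamma$ if $\gamma\in\mathbb Q_{<\delta}$ and $\gamma\le a_s$, and put $a_{s\gamma}=a_s$ otherwise. By (i), (ii) and (iv), the sets $F_s=F(a_s)$ form a scheme.

*Step 3: Failure of (b).* Suppose that $R=\{z:(F_{z|n})_n\in\mathcal W\}$ contains $\bigcap_nR_n$, where the $R_n$ are open and dense. We define a strategy for Empty, who also constructs finite sequences $s_1\subset s_2\subset\cdots$.

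Put $s_0=\emptyset$ and $b_0=a_*$. For $n>1$ let $b_{n-1}$ be the last move of Nonempty. Inductively, $b_{n-1}\le a_{s_{n-1}}$. By (G1) and pressing down, there is $c_n\le b_{n-1}$ such that $A_n^N$ is the same set $A_n$ for all $N\in S_{c_n}$. Choose $s_n$ extending $s_{n-1}c_n$ with $[s_n]\subset R_n$. Then $a_{s_n}\le c_n$, so (ii) and (iii) give
$$F_{s_n}\subset\overline{A_n}.\tag{1}$$
Empty plays
$$d_n=\big(\Lambda_{a_{s_n}},\ \{N\in S_{a_{s_n}}:N\text{ enters }F_{s_n}\}\big),$$
which is a legal move by (i).

By Proposition 5, some run following this strategy has a thread. All members of the thread have the same intersection $N\in S$ with $\Lambda$. Since $d_n\le c_n$, we have $A_n^N=A_n$ for all $n$. By the choice of $d_n$, the closed set $F_{s_n}$ contains some $\overline{A_m}$.

Put $z=\bigcup_ns_n$. Together with (1), this shows that $(F_{z|n})_n$ and $(\overline{A_n^N})_n$ are interlaced. The first sequence belongs to $\mathcal W$, because $z\in\bigcap_nR_n$. The second does not, because it comes from a play lost by $\Omega$. This is a contradiction.

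*Step 4: The case of a supercompact cardinal $\kappa$.* Take an elementary embedding $j:\mathbf V\to\mathbf M$ with critical point $\kappa$ and $j(\kappa)>\lambda$, where $\mathbf M$ is transitive and closed under $\lambda$-sequences. We choose $\lambda>|X|$ so large that $\mathbf M$ contains the topology of $X$, the rule $\mathcal W$, all strategies in $G(X,\mathcal W)$ and the restriction of $j$ to the power set of $X$.

In $\mathbf M$ the player $\Omega$ has no winning strategy, and $j(\kappa)$ is supercompact, hence Woodin. Steps 1–3, applied in $\mathbf M$, give a scheme $F=(F_s)\in\mathbf M$ such that $R=\{z:(F_{z|n})_n\in\mathcal W\}$ is not residual in the sense of $\mathbf M$. It is also a scheme in $\mathbf V$. Suppose that in $\mathbf V$ we have $R\supset\bigcap_nR_n$ with $R_n$ open and dense.

Consider the Banach–Mazur game on $\Gamma^{\mathbb N}$ with an extra task for $\alpha$. Together with his move $[s_n]$, where $s_n\supsetneq s_{n-1}$, he must name $r_n\in j(\Gamma)^{<\mathbb N}$ such that
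$$r_n\supsetneq r_{n-1},\qquad[r_n]\subset j(R_n),\qquad j(F)_{r_n}=j(F_{s_n}).$$
He wins if he can always move. This game belongs to $\mathbf M$. In $\mathbf V$ he wins it by choosing $[s_n]\subset R_n$ and $r_n=j(s_n)$. Since $\mathbf M$ contains all runs of the game, $\beta$ has no winning strategy in $\mathbf M$. By the Gale–Stewart theorem, $\alpha$ has one in $\mathbf M$.

In any run won by $\alpha$ we have $\bigcup_nr_n\in j(R)$, and therefore
$$j\big((F_{s_n})_n\big)=\big(j(F)_{r_n}\big)_n\in j(\mathcal W).$$
By elementarity, $(F_{s_n})_n\in\mathcal W$, that is, $\bigcup_ns_n\in R$. So $R$ is residual in the sense of $\mathbf M$, a contradiction. ∎

## 4 Generic Existence and Generic Well-Posedness in Products

We can now characterize the three games by variational principles.

**Theorem 7.** *Assume (LC) and let $X$ be completely regular. Let $M$ range over all complete metric spaces and $f$ over all admissible functions on $X\times M$, and understand category in $C(X\times M)$.*

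*(a) $G(X)$ is $\Omega$-favorable if and only if $E(f)$ is always residual.*

*(b) $DG(X)$ is $\Omega$-favorable if and only if $E(f)\setminus W(f)$ is always of the first category.*

*(c) $X$ is fragmentable if and only if $\mathrm{Un}(f)$ is always residual.*

*The "only if" parts hold in ZFC.*

*Proof.* Let $\mathcal W$ be the winning rule of $G(X)$, $DG(X)$ or $FG(X)$. Correspondingly, let $R(f)$ be $E(f)$, the complement of $E(f)\setminus W(f)$, or $\mathrm{Un}(f)$. By Lemma 2, whenever $\operatorname{diam}\mathrm{pr}_ML_n(f+g)\to0$ we have
$$g\in R(f)\iff\big(\overline{\mathrm{pr}_XL_n(f+g)}\big)_n\in\mathcal W.\tag{2}$$

For the "only if" parts we follow the proof of [10, Theorem 20.3]. When $\beta$ plays $U_n\subset C(X\times M)$, regard $A_n=\mathrm{pr}_X\mathrm{Sol}_f(U_n)$ as a move of $\Sigma$. Let $B_n=A_n\cap O_n$, with $O_n$ open, be the answer given by the winning strategy. Choose an open $D_n\subset M$ of diameter less than $1/n$ such that $O_n\times D_n$ meets $\mathrm{Sol}_f(U_n)$. By Proposition 1(b), $\alpha$ can play $V_n$ with
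$$\overline{V_n}\subset U_n,\qquad\operatorname{diam}V_n<1/n,\qquad\mathrm{Sol}_f(V_n)\subset O_n\times D_n.$$
Then $A_{n+1}\subset B_n$, so the construction continues.

Let $g$ be the point of $\bigcap_nV_n$. Every point of $\mathrm{Sol}_f(U_{n+1})$ minimizes $f+g$ up to $2/n$. By Proposition 1(a), every $\mathrm{Sol}_f(U_n)$ contains some $L_m(f+g)$. Hence $(\mathrm{Sol}_f(U_n))_n$ and $(L_n(f+g))_n$ are interlaced. So (2) applies and gives $g\in R(f)$. Thus $R(f)$ is residual.

For the converse, take any scheme $(F_s)$ in $X$ with graph $P$, and put $M=\Gamma^{\mathbb N}$. Let $f$ be $0$ on $P$ and $+\infty$ elsewhere. It is admissible by Lemma 3. We check the hypotheses of Lemma 4 for $\Pi=C(X\times M)$ and $J_g=g|_P$.

Let $\chi_t$ be the characteristic function of $X\times[t]$. Then $-\chi_t\in O(t,1)$. Given an open set $V$, a function $g\in V$ and $\varepsilon>0$, choose $0<\eta<\varepsilon$ such that $g-\eta\chi_t\in V$ for all $t$. By Lemma 3 there is $s$ with $g<\inf_Pg+\eta/2$ on $P_s$. Then $g-\eta\chi_t\in O(t,\varepsilon)$ for all $t\supset s$. This is $(*)$.

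By assumption $R(f)$ is residual. So for residually many $z$ there is $g\in R(f)$ such that $(L_n(f+g))_n$ and $(P_{z|n})_n$ are interlaced. Since $\mathrm{pr}_XP_{z|n}=F_{z|n}$, we get $(F_{z|n})_n\in\mathcal W$ from (2). Theorem 6 now gives a winning strategy for $\Omega$. ∎

A metrizable space $X$ is completely metrizable exactly when $G(X)$ is $\Omega$-favorable [12]. Thus, under (LC), generic existence of solutions in all the products $X\times M$ characterizes completeness among metrizable spaces. The following ZFC example shows that the factor $M$ is needed.

*Example 8.* There is an uncountable $A\subset[0,1]$ whose preimage is of the first category under every continuous injection of a Polish space without isolated points into $[0,1]$ (Grzegorek; see [18]). Put $X=[0,1]\setminus A$. Since $A$ contains no Cantor set, $X$ is dense and is not a $G_\delta$-set. So $G(X)$ is not $\Omega$-favorable. We show that nevertheless $W(f)\cap\mathrm{Un}(f)$ is residual in $C(X)$ for every admissible $f$.

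Let $Q_0$ be the graph of the finite part of $f$, and $K$ its closure in $[0,1]\times\mathbb R$. Let $Q$ be the graph of the finite part of the largest lower semicontinuous extension of $f$ to $[0,1]$. Then $Q$ is a $G_\delta$-set and $Q_0\subset Q\subset K$. The first projection is injective on $Q$ and maps $Q\setminus Q_0$ into $A$. The isolated points of $Q$ lie in $Q_0$. Applying the property of $A$ to the complement in $Q$ of their closure, we see that $Q\setminus Q_0$ is of the first category in $Q$. Hence $Q_0\supset\bigcap_nO_n$ for some dense open subsets $O_n$ of $K$.

Let $R_n$ consist of those $g\in C(X)$ for which, for some $m$, the closure of $\{(x,f(x)):x\in L_m(f+g)\}$ lies in $O_n$ and has diameter less than $1/n$. This set is open. To see that it is dense, fix $g$ and $\eta>0$, and choose $(x_0,f(x_0))\in O_n$ with $(f+g)(x_0)<\inf(f+g)+\eta$. Use Proposition 1(a) to make $x_0$ a minimizer, and then add $\eta|x-x_0|$. Every minimizing sequence now satisfies $x_k\to x_0$ and $f(x_k)\to f(x_0)$. So the new perturbation is in $R_n$, and it is within $2\eta$ of $g$.

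For $g\in\bigcap_nR_n$ the above closures shrink to a point of $Q_0$. Thus all minimizing nets of $f+g$ converge to one and the same point of $X$.

## 5 Generic Differentiability and Generic Continuity

An *usco* is an upper semicontinuous mapping with nonempty compact values. It is *minimal* if its graph contains the graph of no other usco with the same domain. A space is in *Stegall's class* if every minimal usco from a Baire space into it is single-valued on a residual set. A Banach space is *weak Asplund* if every continuous convex function on an open convex subset is Gâteaux differentiable on a residual subset of its domain.

We use the following ZFC facts (see [16] and [1, Chapters 3 and 5]). Fragmentable spaces are in Stegall's class, and both classes are closed under finite products. A Banach space whose weak\* dual ball is in Stegall's class is weak Asplund.

**Theorem 9.** *Assume (LC). A compact space is in Stegall's class if and only if it is fragmentable. For a Banach space $Z$ the following are equivalent:*

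*(a) $(B_{Z^*},w^*)$ is fragmentable.*

*(b) $(B_{Z^*},w^*)$ is in Stegall's class.*

*(c) $Z\times H$ is weak Asplund for every Hilbert space $H$.*

*Proof.* Let $X$ be a compact space in Stegall's class and $(F_s)$ a scheme in $X$. By compactness, $z\mapsto\bigcap_nF_{z|n}$ is an usco with graph $P$. It is minimal, because by Lemma 3 every proper closed subset of $P$ misses some $P_s$. So it is single-valued on a residual set. By Theorem 6, $FG(X)$ is $\Omega$-favorable. This proves the first assertion and the equivalence of (a) and (b).

The ball $B_H$ with the weak topology is fragmented by the norm. So (a) implies that $B_{Z^*}\times B_H$ is fragmentable, which gives (c).

Assume (c), and let $(F_s)$ be a scheme in $(B_{Z^*},w^*)$ with graph $P$. Let $H=\ell_2(\Gamma^{<\mathbb N})$, with unit vectors $e_t$. For $(x,y)\in Z\times H$ and $(x^*,z)\in P$ put
$$\|y\|_z=\Big(\sum_{n\ge0}y(z|n)^2\Big)^{1/2},\qquad J_{(x,y)}(x^*,z)=-x^*(x)-\|y\|_z.$$
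The map $(x,y)\mapsto J_{(x,y)}\in\ell_\infty(P)$ is Lipschitz. The function $\varphi(x,y)=-\inf_PJ_{(x,y)}$ is continuous and convex, so the set $R$ of its points of Gâteaux differentiability is residual.

We check the hypotheses of Lemma 4. Clearly $(0,e_t)\in O(t,1)$. Given $V$ and $\varepsilon$, choose $(x,y)\in V$ with $y$ finitely supported, and $0<r<\varepsilon$ with $(x,y+re_t)\in V$ for all $t$. Put
$$J=J_{(x,y)},\qquad\eta=\sqrt{\|y\|^2+r^2}-\|y\|>0.$$
The function $J$ is continuous on $P$. By Lemma 3 there is $s$, longer than all members of the support of $y$, such that $J<\inf_PJ+\eta/2$ on $P_s$. For $t\supset s$, replacing $y$ by $y+re_t$ leaves $J$ unchanged outside $P_t$. At each point of $P_t$ it lowers $J$ by an amount between $\eta$ and $r$. Hence $(x,y+re_t)\in O(t,\varepsilon)$, and $(*)$ holds.

By Lemma 4, for residually many $z$ there is $(x,y)\in R$ such that every point of $\bigcap_nP_{z|n}$ minimizes $J_{(x,y)}$. For $x^*\in\bigcap_nF_{z|n}$ and $x'\in Z$ we then have
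$$\varphi(x',y)\ge x^*(x')+\|y\|_z=\varphi(x,y)+x^*(x'-x).$$
So $x^*$ is the Gâteaux derivative of $\varphi(\cdot,y)$ at $x$, and $\bigcap_nF_{z|n}$ is a singleton. Theorem 6 gives (a). ∎

In particular, under (LC), the spaces with weak\* fragmentable dual ball form the largest class of weak Asplund spaces which contains the Hilbert spaces and is closed under finite products.

A space $X$ is *$\sigma$-fragmented* by a metric $\rho$ if for every $\varepsilon>0$ we can write $X=\bigcup_nX_n$ so that every nonempty subset of each $X_n$ has a nonempty relatively open subset of $\rho$-diameter less than $\varepsilon$.

A compact space $T$ has the *Namioka property* if, for every Baire space $B$, every separately continuous real function on $B\times T$ is continuous at all points of $R\times T$ for some residual $R\subset B$. Equivalently, every continuous map from a Baire space into $C_p(T)$ is norm continuous at the points of a residual set. Here $C_p(T)$ is $C(T)$ with the pointwise topology.

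**Theorem 10.** *Assume (LC). Let $X$ be a regular space and $\rho$ a metric on $X$ which is lower semicontinuous on $X\times X$. The following are equivalent:*

*(a) $X$ is $\sigma$-fragmented by $\rho$.*

*(b) Every continuous map from a Baire space into $X$ is $\rho$-continuous at the points of a residual set.*

*In particular, a compact space $T$ has the Namioka property if and only if $C_p(T)$ is $\sigma$-fragmented by the norm. Likewise, a Banach space with its weak topology is $\sigma$-fragmented by the norm if and only if every weakly continuous map from a Baire space into it is norm continuous at the points of a residual set.*

*Proof.* The implication (a)$\Rightarrow$(b) is a ZFC theorem of Jayne, Namioka and Rogers [2], and we recall the argument. Let $h$ be a continuous map from a Baire space, $V$ a nonempty open set, and $X=\bigcup_nX_n$ the decomposition for $\varepsilon$. Some $h^{-1}(X_n)$ is dense in a nonempty open $V'\subset V$. Choose an open $O$ such that $A=h(V')\cap X_n\cap O$ is nonempty and has diameter less than $\varepsilon$. Then $h$ maps $V'\cap h^{-1}(O)$ into $\overline A$, which has the same diameter as $A$. So the open sets whose images have diameter less than $\varepsilon$ have dense union, and (b) follows.

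Assume (b). Let $\mathcal W$ consist of the sequences $(C_n)$ such that $C_\infty=\emptyset$ or $\rho\text{-diam}\,C_n\to0$. We first verify condition (b) of Theorem 6.

Suppose that it fails for a scheme $(F_s)$. Then for some $\varepsilon>0$ the set
$$D=\Big\{z:\ \bigcap_nF_{z|n}\neq\emptyset\ \text{ and }\ \rho\text{-diam}\,F_{z|n}>\varepsilon\text{ for all }n\Big\}$$
is of the second category. By the Banach category theorem there is $t$ such that $D\cap[s]$ is of the second category for every $s\supset t$.

The space $P_t$ is Baire. Indeed, let $O_k$, $k\ge1$, be dense open subsets of $P_t$. Let $O'_k$ be the union of the sets $[r]$ with $r\supset t$ and $P_r\subset O_k$. By Lemma 3, $O_k'$ is dense in $[t]$. So for each $s\supset t$ there is $z\in D\cap[s]\cap\bigcap_kO'_k$. Taking $x\in\bigcap_nF_{z|n}$, we obtain a point $(x,z)\in P_s\cap\bigcap_kO_k$. By Lemma 3 again, $\bigcap_kO_k$ is dense.

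The projection $P_t\to X$ is continuous. The image of every nonempty open set contains some $F_s$ with $s\supset t$, and this set has diameter greater than $\varepsilon$ because $D$ meets $[s]$. So the projection is nowhere $\rho$-continuous, contrary to (b).

By Theorem 6, $\Omega$ has a winning strategy $\omega$ in $G(X,\mathcal W)$. It remains to apply the partition argument of Kenderov and Moors [7]. We construct successively finer partitions $\mathcal P_n$ of $X$, starting with $\mathcal P_0=\{X\}$ and the empty play. Each $B\in\mathcal P_n$ is the last move of a partial play $q(B)$ which follows $\omega$. To divide $B$, define by transfinite recursion
$$A^\xi=B\setminus\bigcup_{\zeta<\xi}B^\zeta,\qquad B^\xi=\omega(q(B),A^\xi),\qquad q(B^\xi)=(q(B),A^\xi,B^\xi),$$
for as long as $A^\xi\neq\emptyset$.

If $\emptyset\ne A\subset B$ and $\xi$ is least such that $B^\xi$ meets $A$, then $A\subset A^\xi$, so $A\cap B^\xi$ is relatively open in $A$. By induction, every nonempty $A\subset X$ meets some member of $\mathcal P_n$ in a nonempty relatively open subset of $A$.

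The members of the partitions which contain a given point are the moves of $\Omega$ in a play that follows $\omega$ and has nonempty intersection. Their diameters therefore tend to zero. Given $\varepsilon>0$, let $X_n$ be the union of the members of $\mathcal P_n$ of diameter less than $\varepsilon$. These sets form the required decomposition. ∎

## 6 Concluding Remarks

For a single space, less than (LC) is needed. Steps 1–3 of the proof of Theorem 6 use only one Woodin cardinal $\delta>|X|$, and they give a scheme with $|\Gamma|=\delta$. For spaces of cardinality less than such a $\delta$, it is therefore enough to test $M=\delta^{\mathbb N}$ in Theorem 7 and $H=\ell_2(\delta)$ in Theorem 9.

Some hypothesis beyond ZFC is unavoidable. It is consistent that there is a nonfragmentable compact space in Stegall's class [4], and even a dual ball of this kind [8]. The Banach space in [8] satisfies conditions (b) and (c) of Theorem 9 but not (a). It is also consistent that some compact space $T$ has the Namioka property while $C_p(T)$ is not $\sigma$-fragmented by the norm [13]. Hence, if (LC) is consistent, the conclusions of Theorems 6, 9 and 10 are independent of ZFC, and no examples with these properties can be constructed in ZFC alone. We have not determined the exact consistency strength of these conclusions.

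Two limits of the results should be noted. Theorem 9 concerns spaces which stay weak Asplund after multiplication by Hilbert spaces. It does not characterize weak Asplund spaces themselves, whose duals can consistently lie outside Stegall's class [5]. Also, Theorem 7(b) concerns the statement that $E(f)\setminus W(f)$ is of the first category. This implies the conclusion of [10, Theorem 20.3], but we do not claim a converse for that weaker conclusion.
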